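# WHICH FREQUENCY-INTEGRAL CRITERIA CAN BE CROSS-VALIDATED IN STABLE LINEAR SYSTEMS?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two given models of a stable linear system are to be ranked by a criterion expressing their intended use. The system has gain at most one and order at most $d$. The $N$ check data are generated from rest by a white Gaussian input, in white Gaussian noise whose variance $\sigma^2$ is bounded away from zero. The criterion may be any frequency integral of a continuous function of the frequency response, provided each model is the better one for some system.

We determine exactly when the worst-case regret of the choice can be made to vanish as $n=N/\sigma^2\to\infty$. The answer depends only on the degree $q$ of the difference of the two integrands, counted modulo real parts of holomorphic functions. If $q=1$, the system order is immaterial. If $2\le q<\infty$, it is necessary and sufficient that $N\gg d$ and $n\gg d^{1-1/q}$. If $q=\infty$, the second condition becomes $n\ge d^{1-o(1)}$. A cross-validation scheme that multiplies estimates from different blocks attains these thresholds. We also find the exact limit of the regret when $d\gg\min(N,n^2)$. For two different controllers satisfying a small-gain condition, the closed-loop quadratic cost has $q=\infty$, whereas the averaged logarithmic stability margin has $q=1$.

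## 1 INTRODUCTION AND REVIEW OF LITERATURE

Let $G$ be the transfer function of an unknown system, and let $\hat G_1,\hat G_2$ be models fitted in two competing structures. The structures need not be nested, and neither need contain $G$. Write $J_i(G)$ for the cost of putting the $i$th model to its intended use. Model-structure selection by cross-validation amounts to deciding, from check data, which of the two costs is smaller.

If the use is prediction or simulation, the cost is a mean squared residual. Averaging residuals then ranks the models however complicated the system may be. Stoica, Eykhoff, Janssen and Söderström (1985), following Stone (1974), derived their selection criteria for costs of this type. In their section 2 they pointed out that other uses, spectral estimation among them, fall outside that theory. They recommended extending the cross-validatory approach to such uses if this could be done. The later literature on identification for control has made the question more pressing (Van den Hof and Schrama, 1995; Hjalmarsson, 2005).

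We answer it for costs that are frequency integrals of a continuous function of $G(e^{i\omega})$. The system is stable, possibly multivariable, with gain at most one and order at most $d$. It is observed from rest, with white Gaussian input and noise. Under the assumptions of section 2, and if neither model is always the better one, the regret can be made to vanish as $n=N/\sigma^2\to\infty$ in exactly the following cases.

| Degree | Necessary and sufficient condition | Examples (section 7) |
|---|---|---|
| $q=1$ | none | simulation error, logarithmic stability margin |
| $2\le q<\infty$ | $d/N\to0$ and $n/d^{1-1/q}\to\infty$ | squared spectral error ($q=2$), fourth-power error ($q=3$) |
| $q=\infty$ | $d/N\to0$ and $\limsup\,(\ln d/\ln n)\le1$ | closed-loop quadratic cost, absolute error |

The necessity holds for all selection rules, cross-validatory or not. For comparison, the correlation estimate of $d$ impulse-response coefficients has a total mean square error of order $d/n$. Thus, on a long noisy record, a criterion of finite degree can be checked when that estimate is useless. A criterion of infinite degree allows no saving by a power of $d$.

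Table 1 lists the closest earlier work and what we borrow from it. We know of no earlier classification of this kind.

**TABLE 1** Related work

| Reference | Remarks |
|---|---|
| Arlot and Celisse (2010), Lei (2025) | Surveys of cross-validation for losses averaged over observations. |
| Savage (1971), Gneiting (2011) | Scoring rules for a mean lead to losses whose differences are affine in that mean. Our class $q=1$ is larger, because of causality. |
| Poolla et al. (1994) | Consistency of data with a robust-control uncertainty model. |
| Zames et al. (1994) | A finite record leaves the tail of the impulse response unseen. We use this idea. |
| Rojas et al. (2010), Sarkar et al. (2019) | Cost of identifying systems of high or unknown order. |
| Tu et al. (2019) | Lower bounds, growing with the filter length, for estimating one functional, the $H_\infty$ norm. |
| Lepski et al. (1999), Nemirovski (2000), Cai and Low (2011) | Polynomial approximation, unbiased estimation of polynomials, and priors with matching moments. We use all three methods. |
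| Kong and Valiant (2017), Koltchinskii and Zhilova (2021) | Thresholds linking dimension to the degree or smoothness of a functional, without a causality constraint. |
| Poletsky (1991) | Envelopes over analytic discs, which appear in section 6. |

The new points are that causality removes exactly the holomorphic part of the criterion, and that every remaining part yields indistinguishable causal systems of bounded gain and order which rank the models oppositely.

Section 2 states the problem. Section 3 gives the cross-validation criterion and proves sufficiency. Section 4 constructs the indistinguishable systems, and section 5 deduces necessity. Section 6 finds the limiting regret at high order, section 7 treats particular uses, and section 8 concludes.

## 2 PRELIMINARIES AND BASIC ASSUMPTIONS

Write $G(z)=\sum_{j\ge0}g_jz^j$, where $z$ is the unit delay and the $g_j$ are real $n_y\times n_u$ matrices. Let $B$ be the closed unit ball of complex $n_y\times n_u$ matrices in the spectral norm $\|\cdot\|$.

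Let $\mathcal G_d$ be the set of rational $G$ with no poles in $|z|\le1$, with $\|G\|_\infty\le1$, and with McMillan degree at most $d$. Let $\mathcal G_\infty$ be the union of these sets. No stability margin is imposed.

**A1:** $G\in\mathcal G_d$, where $1\le d\le\infty$.

**A2:** The check data are $(u_t,y_t)$, $t=1,\dots,N$, with
$$y_t=\sum_{j=0}^{t-1}g_ju_{t-j}+e_t. \tag{2.1}$$
The vectors $u_t\sim\mathcal N(0,I)$ and $e_t\sim\mathcal N(0,\sigma^2I)$ are all independent, and $\sigma\ge\sigma_0$ for a fixed $\sigma_0>0$.

**A3:** The costs are
$$J_i(G)=\frac1\pi\int_0^\pi h_i\big(\omega,G(e^{i\omega})\big)\,d\omega ,\qquad i=1,2, \tag{2.2}$$
where $h_1,h_2$ are given continuous real functions on $[0,\pi]\times B$.

Put $\varphi=h_1-h_2$, $\Phi=J_1-J_2$ and $n=N/\sigma^2$. The minimax regret is
$$R=\inf_{\hat\imath}\ \sup_{G\in\mathcal G_d}E\big[J_{\hat\imath}(G)-\min_iJ_i(G)\big]. \tag{2.3}$$
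The infimum is over all rules, possibly randomized, which may depend on $N,\sigma,d$ and the $h_i$.

Limits are taken along arbitrary sequences $(N,\sigma,d)$ with $n\to\infty$. Then also $N\to\infty$. Constants $C$ never depend on $N,\sigma,d$ or on the unknown system.

**Remark 2.1** The fitted models, and any controllers designed from them, enter through the $h_i$. They are regarded as fixed, having been obtained from separate estimation data. ●

**Remark 2.2** The response of a known nominal model can be subtracted from $y_t$. After scaling, $G$ may therefore represent the deviation from that model. Then $\sigma^2$ measures the noise relative to this deviation, and it may well be large. ●

The block Hankel matrix $(g_{i+j-1})_{i,j\ge1}$ has rank at most $d$ and norm at most one. Its Frobenius norm therefore gives
$$\sum_j j\,\|g_j\|_F^2\le d. \tag{2.4}$$

**Definition 2.1** A real function on the interior of $B$ has *degree at most* $r$, where $r\ge1$, if it equals $\operatorname{Re}f+P$. Here $f$ is holomorphic, and $P$ is a polynomial of degree at most $r$ in the real and imaginary parts of the entries. The degree $q$ of the comparison is the least $r$ such that every $\varphi(\omega,\cdot)$ has degree at most $r$. If there is none, $q=\infty$. ●

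Call a Wirtinger derivative $\partial^\alpha\bar\partial^\beta$ *mixed* if both multi-indices are non-zero.

**Lemma 2.1** A continuous real function $\psi$ on the interior of $B$ has degree at most $r$ if and only if all its mixed derivatives of order $r+1$ vanish as distributions.

**Proof:** Necessity is clear. Conversely, the condition makes every $\partial_j\bar\partial_k\psi$ a polynomial of degree at most $r-2$ (zero if $r=1$). The Laplacian of $\psi$ is then a polynomial, so $\psi$ is real analytic. Let $P$ be its Taylor polynomial of degree $r$ at the origin. Then $\partial_j\bar\partial_k(\psi-P)=0$ for all $j,k$. On a convex domain this means that $\psi-P$ is the real part of a holomorphic function. ●

The condition that will be shown to be necessary and sufficient is
$$\boxed{\,q=1,\quad\text{or}\quad \frac dN\to0\ \text{ and }\ \frac{d^{\,r-1}}{n^r}\to0\ \text{ for every integer } 2\le r\le q.\,} \tag{2.5}$$
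For finite $q$, the case $r=q$ implies the others. For $q=\infty$, the conditions on $r$ together say that $\limsup(\ln d/\ln n)\le1$.

## 3 A PRODUCT CROSS-VALIDATION CRITERION

A *moment with $r$ factors* is a functional
$$\mu(G)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-ik\omega}\prod_{p=1}^r\lambda_p\big(G(e^{i\omega})\big)\,d\omega , \tag{3.1}$$
where $k$ is an integer and each $\lambda_p$ extracts one matrix entry or its conjugate.

We call the moment *analytic* if no conjugates occur. An analytic moment is the $k$th Taylor coefficient of a product of entries of $G$. It is therefore a polynomial in $g_0,\dots,g_k$ alone, and it is zero if $k<0$. This is where causality helps.

**Lemma 3.1** For every $\varepsilon>0$ there is a finite combination $\Phi_\varepsilon=\operatorname{Re}\sum_lc_l\mu_l$ with $|\Phi-\Phi_\varepsilon|\le\varepsilon$ on $\mathcal G_\infty$, in which each moment is analytic or has at most $q$ factors.

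**Proof:** By uniform continuity, $\varphi(\omega,g)$ is uniformly approximated by sums $\sum_i\chi_i(\omega)\varphi(\omega_i,\rho g)$. Here $\rho<1$, and the $\chi_i$ are indicators of short intervals.

Suppose $q<\infty$ and write $\varphi(\omega_i,\cdot)=\operatorname{Re}f_i+P_i$. The expansion of $f_i$ in homogeneous polynomials converges uniformly on $\rho B$, so we may truncate it. If $q=\infty$, use the Weierstrass theorem instead.

Finally, approximate each $\chi_i$ in $L^1(-\pi,\pi)$ by a trigonometric polynomial. This suffices because the entries of $G$ are bounded by one. ●

To estimate a moment with $r$ factors, divide the record into $r$ consecutive blocks of length $m=\lfloor N/r\rfloor$. Fix $0\le L\le m/2$, and let $I_p$ consist of the last $m-L$ instants of block $p$. Define
$$\hat g_j^{(p)}=\frac1{m-L}\sum_{t\in I_p}y_tu_{t-j}^T,\qquad \tilde G_p(z)=\sum_{j=0}^L\Big(1-\frac j{L+1}\Big)\hat g_j^{(p)}z^j, \tag{3.2}$$
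and
$$\boxed{\ \hat\mu=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-ik\omega}\prod_{p=1}^r\lambda_p\big(\tilde G_p(e^{i\omega})\big)\,d\omega .\ } \tag{3.3}$$
Each factor comes from a different block. The individual $\tilde G_p$ need not be consistent.

**Product cross-validation selection rule:** In $\Phi_\varepsilon$, evaluate each analytic moment at the estimates $\hat g_0,\dots,\hat g_k$ obtained with a single block and $L=k$. Replace every other moment by (3.3). Choose the first model if the result $\hat\Phi$ is negative, and the second otherwise. ●

The blocks are dependent, since the memory of the system is not bounded. The next lemma deals with this. Let $\mathcal F_p$ be the $\sigma$-field generated by the inputs and noises in the first $p$ blocks.

**Lemma 3.2** Fix $r$. We have $E[\hat g_j^{(p)}\mid\mathcal F_{p-1}]=g_j$. There are also events $\mathcal E_p\in\mathcal F_{p-1}$, of probability at least $1-C/N$, with the following property. On $\mathcal E_p$, for each fixed matrix entry, the vector of its estimates at lags $0,\dots,L$ has conditional covariance at most $vI$, where
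$$v=C(\sigma^2+\ln N)/N. \tag{3.4}$$
For $p=1$ the bound holds surely, with $v=C/n$.

**Proof:** All the inputs appearing explicitly in $\hat g_j^{(p)}$ lie in block $p$. This gives the conditional mean.

Fix an output channel, an input channel and real weights $a=(a_0,\dots,a_L)$. Let $u$ collect the inputs of block $p$. On $I_p$ the chosen output equals $f+Tu+e$, where $f$ is the response to earlier inputs and $\|T\|\le1$. The chosen input filtered by $a$ equals $Hu$, with $\|H\|_F^2=(m-L)|a|^2$. The weighted sum of the estimates is
$$(f^THu+u^TT^THu+e^THu)/(m-L).$$
The three terms in the numerator are conditionally uncorrelated. Their variances are at most
$$|a|^2\sup_\omega|F(\omega)|^2,\qquad 2(m-L)|a|^2,\qquad \sigma^2(m-L)|a|^2,$$
where $F(\omega)=\sum_{t\in I_p}f_te^{it\omega}$.

The vector $f$ is a contraction of a standard Gaussian vector. Hence the real and imaginary parts of $F(\omega)$ are Gaussian with variances at most $m$. By Bernstein's inequality for trigonometric polynomials, $\sup|F|$ is at most twice the maximum over a grid of $Cm$ points. A union bound gives $\sup|F|^2\le Cm\ln N$ in all channels, with probability at least $1-C/N$. This event is $\mathcal E_p$. For $p=1$ we have $f=0$. ●

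**Theorem 3.1** Let A1–A3 hold and $n\to\infty$. If (2.5) holds, then $R\to0$.

**Proof:** Fix $\varepsilon$. We show that every moment in $\Phi_\varepsilon$ is estimated consistently, uniformly on $\mathcal G_d$.

For analytic moments this follows from Lemma 3.2 with $p=1$, whatever $d$ is. When $q=1$ only analytic moments are needed, because a real affine function is the real part of a holomorphic one.

Now let $q\ge2$ and consider a moment with $r\le q$ factors. By (2.5) we may choose $L$ so that
$$L/d\to\infty,\qquad L/N\to0,\qquad L^{r-1}/n^r\to0. \tag{3.5}$$
Let $G_L$ be the Fejér mean obtained by putting $g_j$ for $\hat g_j^{(p)}$ in (3.2). Then $\|G_L\|_\infty\le1$. By (2.4), the squared $L^2$ distance from $G_L$ to $G$ is at most $d/L$. Hence
$$|\mu(G_L)-\mu(G)|\le r\sqrt{d/L}\to0.$$

Put $\xi_p=1_{\mathcal E_p}\lambda_p(\tilde G_p-G_L)$. On the intersection of the events $\mathcal E_p$,
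$$\hat\mu-\mu(G_L)=\sum_{\emptyset\ne S\subset\{1,\dots,r\}}T_S,\qquad T_S=\frac1{2\pi}\int w_S\prod_{p\in S}\xi_p\,d\omega ,$$
where $w_S$ is deterministic and $|w_S|\le1$.

Each $T_S$ is a multilinear form in the coefficient vectors of the $\xi_p$. Its coefficient at the lags $(j_p)_{p\in S}$ is the Fourier coefficient of $w_S$ with index $\sum\pm j_p$. Apply Lemma 3.2 to the last block in $S$, then to the preceding one, and so on. With $s=|S|$ this gives
$$E|T_S|^2\le v^s\sum_{(j_p)}\Big|\hat w_S\Big(\sum\pm j_p\Big)\Big|^2\le v^s(L+1)^{s-1}. \tag{3.6}$$
The last step is Bessel's inequality in one of the indices.

The right side of (3.6) is at most $\max\{v,\ v^r(L+1)^{r-1}\}$. We have $v\to0$, and
$$v^r(L+1)^{r-1}\le C\big[L^{r-1}/n^r+(\ln N)^r/N\big]\to0.$$
Thus $\hat\Phi-\Phi_\varepsilon\to0$ in probability, uniformly on $\mathcal G_d$.

A wrong choice costs $|\Phi|$, which is then at most $|\hat\Phi-\Phi|$ and is always at most $\max|\varphi|$. Therefore $\limsup R\le\varepsilon$, and $\varepsilon$ was arbitrary. ●

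For analytic criteria of degree one there is a simpler rule, which has the usual root-$n$ accuracy. Take one block and $L=\lfloor N/2\rfloor$. Form $\sum_{j\le L}\hat g_jz^j$, and let $\check G(z)$ be its radial projection onto $B$. The projection at most doubles the error. By Lemma 3.2, for fixed $\rho<1$ and all $G\in\mathcal G_\infty$,
$$E\sup_{|z|=\rho}\|\check G(z)-G(z)\|\le C\big(n^{-1/2}+\rho^{L}\big)\le Cn^{-1/2}. \tag{3.7}$$

**Theorem 3.2** Let A1–A3 hold, with $\varphi(\omega,g)=\varphi_0(\omega)+\operatorname{Re}f(e^{i\omega},g)$. Suppose that $f$ is holomorphic near $\{\rho\le|z|\le1\}\times B$ for some $0<\rho<1$, and that $f(\bar z,\bar g)=\overline{f(z,g)}$. Then $R\le Cn^{-1/2}$, even for $d=\infty$.

**Proof:** By the maximum principle, $G(z)\in B$ for $|z|\le1$. By symmetry and Cauchy's theorem, $\Phi(G)$ equals a known constant plus
$$\frac1{2\pi}\int_{-\pi}^{\pi}f\big(\rho e^{i\omega},G(\rho e^{i\omega})\big)\,d\omega .$$
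Substitute $\check G$ for $G$ and choose by the sign of the result. Since $f$ is Lipschitz in $g$, (3.7) gives the claim. ●

## 4 SYSTEMS THAT THE CHECK DATA CANNOT DISTINGUISH

A long delay makes the frequency response run rapidly around a closed curve, and the cost then involves an average over that curve. Causality restricts the possible curves to boundaries of analytic discs.

By a *disc* we mean a complex matrix polynomial $x(\zeta)$ with $x(0)=0$. It is *admissible at* $c$ if $\|c+x(\zeta)\|<1$ for $|\zeta|\le1$. In that case put
$$\Psi(\omega,c,x)=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi\big(\omega,c+x(e^{it})\big)\,dt. \tag{4.1}$$
Moments of a random disc will mean joint moments of the real and imaginary parts of its coefficients.

Let $G_0$ be a real matrix polynomial with $\|G_0\|_\infty<1$. Let $\Omega_1,\Omega_2,\dots$ be finitely many disjoint closed intervals in $(0,\pi)$. Let $\nu=(\nu_i)$ consist of finitely supported laws, $\nu_i$ being carried by discs admissible at $G_0(e^{i\omega})$ for all $\omega\in\Omega_i$. Define
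$$\Phi[\nu]=\Phi(G_0)+\frac1\pi\sum_i\int_{\Omega_i}\Big\{E_{\nu_i}\Psi\big(\omega,G_0(e^{i\omega}),x\big)-\varphi\big(\omega,G_0(e^{i\omega})\big)\Big\}d\omega . \tag{4.2}$$

**Lemma 4.1** Let $\nu,\nu'$ be two such families. Suppose that $\nu_i$ and $\nu_i'$ have the same moments of order less than $r$, for every $i$. Let $\varepsilon>0$. Then there are a constant $C$ and, for all large integers $M$, two priors on $\mathcal G_{CM}$ with the following properties.

(a) With probability tending to one as $M\to\infty$, $\Phi(G)$ is within $\varepsilon$ of $\Phi[\nu]$ under the first prior, and within $\varepsilon$ of $\Phi[\nu']$ under the second.

(b) The Kullback–Leibler divergence between the two resulting laws of the data is at most $Cn^r/M^{r-1}$. It is zero if $M\ge N$.

**Proof:** *Construction.* The function
$$F_M(\omega)=\left[\frac{\sin(M\omega/2)}{M\sin(\omega/2)}\right]^2$$
is a trigonometric polynomial of degree $M-1$ with integral $2\pi/M$. Its translates by the $M$ grid points $2\pi k/M$ sum to one.

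Fix a large integer $A$. A *cell* is an interval of length $2\pi A/M$ centred on a run of $A$ grid points. Fill the $\Omega_i$ with as many non-overlapping cells $Q_l$ as possible. Let $\psi_l$ be the sum of the $A$ translates of $F_M$ belonging to $Q_l$. Since $F_M(\omega)\le(\pi/M\omega)^2$ for $|\omega|\le\pi$, the mass of $\psi_l$ outside $Q_l$ is $O(M^{-1}\ln A)$. Also $0\le\psi_l\le1$ and $\int\psi_l=|Q_l|$. Hence, uniformly in $M$,
$$\sum_l\|\psi_l-1_{Q_l}\|_{L^1}=O(A^{-1}\ln A). \tag{4.3}$$

Draw discs $x_l$ independently, using $\nu_i$ when $Q_l\subset\Omega_i$. Let $x_l^*$ have the conjugate coefficients. Put $G=G_0+\Delta$, where
$$\Delta(e^{i\omega})=\sum_l\big[\psi_l(\omega)\,x_l(e^{2iM\omega})+\psi_l(-\omega)\,x_l^*(e^{2iM\omega})\big]. \tag{4.4}$$
The second prior uses $\nu'$ instead. The function $\Delta$ is a real polynomial whose lags exceed $M$ and are $O(M)$. So $G$ has order at most $CM$, and $\Delta$ does not affect the data if $M\ge N$.

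*Gain.* Enlarge the $\Omega_i$ slightly, keeping them disjoint and keeping the discs admissible with a margin. On an enlarged interval, $G(e^{i\omega})$ is a convex combination of $G_0(e^{i\omega})$ and the points $G_0(e^{i\omega})+x_l(e^{2iM\omega})$ belonging to that interval, up to an error $O(1/M)$. Elsewhere in $[0,\pi]$ we have $G=G_0+O(1/M)$. Thus $\|G\|_\infty<1$ for large $M$.

*Cost.* By (4.3), $G$ is within $O(A^{-1}\ln A)$, in $L^1(0,\pi)$, of $G_0+\sum_l1_{Q_l}x_l(e^{2iM\omega})$. Choose $A$ so that this replacement changes $\Phi$ by at most $\varepsilon/2$.

Each cell contains a whole number of periods of $e^{2iM\omega}$, and its length tends to zero. After the replacement, the integral of $\varphi$ over $Q_l$ is therefore
$$\int_{Q_l}\Psi\big(\omega,G_0(e^{i\omega}),x_l\big)\,d\omega+o(|Q_l|),$$
uniformly in $l$. These integrals are independent and $O(1/M)$, so Chebyshev's inequality gives (a).

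*Information.* Regard each $x_l$ as a real vector. Condition on the input, and put $U(\omega)=\sum_{t\le N}u_te^{it\omega}$ and $\tilde\psi_l(\omega)=\psi_l(\omega)+\psi_l(-\omega)$. For arbitrary vectors $x_l$, the Cauchy–Schwarz inequality gives $\|\Delta(e^{i\omega})\|^2\le C\sum_l\tilde\psi_l(\omega)|x_l|^2$. By Parseval's identity, the response of $\Delta$, divided by $\sigma$, has squared length at most
$$\sum_l\gamma_l|x_l|^2,\qquad \gamma_l=\frac C{\sigma^2}\int_{-\pi}^{\pi}\tilde\psi_l\,|U|^2\,d\omega . \tag{4.5}$$
This normalized response is thus the image of the vector $(\sqrt{\gamma_l}\,x_l)_l$ under a linear contraction $W$.

Consequently the outputs can be simulated from the independent observations $\sqrt{\gamma_l}\,x_l+Z_l$, with $Z_l$ standard Gaussian. One applies $W$, adds independent $\mathcal N(0,I-WW^T)$ noise, multiplies by $\sigma$ and adds the response of $G_0$. It suffices to bound the divergence for these observations.

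We claim that one observation $\sqrt\gamma\,x+Z$ contributes at most $C\gamma^r$. For $\gamma\ge1$, convexity of the divergence gives the bound $C\gamma$. For $\gamma\le1$, its density at $w$ relative to the standard Gaussian law is
$$\ell(w)=E\exp\big(\sqrt\gamma\,x^Tw-\gamma|x|^2/2\big).$$
The Taylor coefficients in $\sqrt\gamma$ of order less than $r$ involve only moments of order less than $r$. The two densities therefore satisfy $|\ell-\ell'|\le C\gamma^{r/2}e^{C|w|}$, while $\ell'\ge e^{-C-C|w|}$. So the $\chi^2$ divergence, which dominates the Kullback–Leibler divergence, is at most $C\gamma^r$.

Finally, $E|U(\omega)|^{2r}\le CN^r$, so Minkowski's inequality in (4.5) gives $E\gamma_l^r\le C(n/M)^r$. There are at most $M$ cells. Summing over them and averaging over the input proves (b). ●

The next lemma shows that discs detect every part of the criterion that is not the real part of a holomorphic function.

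**Lemma 4.2** Let $r$ be an integer with $2\le r\le q$. There are $\omega_0\in(0,\pi)$, a matrix $c$ with $\|c\|<1$, and finitely supported laws $\nu,\nu'$ on discs of degree less than $r$ admissible at $c$, such that their moments of order less than $r$ agree and
$$E_\nu\Psi(\omega_0,c,x)\ne E_{\nu'}\Psi(\omega_0,c,x). \tag{4.6}$$

**Proof:** By Lemma 2.1, some $\psi=\varphi(\omega_0,\cdot)$ has a non-zero mixed derivative $\partial^\alpha\bar\partial^\beta\psi$ of order $r$. This is an open condition on $\omega_0$, so we may take $\omega_0\in(0,\pi)$. Put $a=|\alpha|$ and $b=|\beta|$. Both lie between $1$ and $r-1$.

Write $x(\zeta)=\sum_{j=1}^{r-1}x_j\zeta^j$. Suppose that, for every interior $c$, the function $\Psi(\omega_0,c,\cdot)$ is a polynomial of degree less than $r$ on the admissible discs. Averaging over $c$ shows that the same holds near $x=0$ when $\psi$ is replaced by a mollification $\psi_\delta$.

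Apply $\partial^\alpha$ in the coefficient $x_b$ and $\bar\partial^\beta$ in the coefficient $x_a$, at $x=0$. The first operation produces the factor $(e^{ibt})^a$ in (4.1), and the second produces $(e^{-iat})^b$. These factors cancel, and we obtain $\partial^\alpha\bar\partial^\beta\psi_\delta(c)=0$. Letting $\delta\to0$ gives a contradiction.

So, for some $c$, the function $\Psi(\omega_0,c,\cdot)$ is not such a polynomial. Interpolate it on a finite unisolvent set of admissible discs, and add a disc at which the interpolant is wrong. On the resulting finite set there is a signed measure that annihilates all polynomials of degree less than $r$ but does not annihilate $\Psi$. Its positive and negative parts have equal mass. After normalization they are $\nu$ and $\nu'$. ●

So far we can change $\Phi$ without being detected. To defeat a selection rule we must change its sign. For this we exclude trivial comparisons.

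**B1:** $\Phi$ takes both positive and negative values on $\mathcal G_\infty$.

If B1 fails, a constant choice has zero regret.

**Lemma 4.3** Assume B1. Let $\omega_0\in(0,\pi)$, and let $\nu,\nu'$ be finitely supported laws on discs admissible at $c$ which satisfy (4.6). For every sufficiently short closed interval $\Omega$ centred at $\omega_0$, there is a real polynomial $G_0$ with $\|G_0\|_\infty<1$ such that the discs are admissible throughout $\Omega$ and
$$\Phi[\nu]=-\Phi[\nu']\ne0. \tag{4.7}$$

**Proof:** Put $z_0=e^{i\omega_0}$. We first find real polynomials $H_0,H_1$ of norm less than one with
$$\Phi(H_0)<0<\Phi(H_1),\qquad H_0(z_0)=H_1(z_0)=c. \tag{4.8}$$
By B1 and continuity, there is a real polynomial $H$ of norm less than one for which $\Phi(H)$ has either prescribed sign. We must correct its value at $z_0$.

For $\delta>0$ take an integer $k\ge1/\delta$ and put
$$P(z)=\frac1k\sum_{j=1}^k\Big(\frac{1+z\bar z_0}2\Big)^{m_j}.$$
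Choose $m_1$ so that the first power has modulus at most $\delta$ for $|\omega-\omega_0|\ge\delta$. Choose $m_{j+1}>m_j$ so that the next power has modulus at most $\delta$ outside an arc on which all earlier powers are within $\delta$ of one. At any point of the circle, all powers but at most one are then within $\delta$ of $0$ or $1$. So $P(z_0)=1$, and $P$ stays within $O(\delta)$ of the segment $[0,1]$.

Add to $H$ the polynomial $(c-H(z_0))P(z)$ and the polynomial with conjugate coefficients. The sum is real, and its value at $z_0$ is $c+O(\delta)$. Since $z_0$ is not real, a real polynomial of degree one and size $O(\delta)$ removes this error.

Near $\omega_0$ the result is within $O(\delta)$ of the segment from $H(z_0)$ to $c$. Elsewhere on $[0,\pi]$ it is within $O(\delta)$ of $H$. For small $\delta$, its norm is less than one and the sign of $\Phi$ is unchanged. This proves (4.8).

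Now take $G_0=(1-\tau)H_0+\tau H_1$ with $0\le\tau\le1$. These polynomials are equicontinuous and all equal $c$ at $z_0$. If $\Omega$ is short, the discs are therefore admissible on $\Omega$, and $\Phi[\nu]\ne\Phi[\nu']$, for every $\tau$. Also $\Phi[\nu]+\Phi[\nu']=2\Phi(G_0)+O(|\Omega|)$ is continuous in $\tau$ and changes sign. Take $\tau$ at a zero. ●

## 5 NECESSITY OF THE CONDITION

**Theorem 5.1** Let A1–A3 and B1 hold, and let $n\to\infty$. Then $R\to0$ if and only if (2.5) holds.

**Proof:** Sufficiency is Theorem 3.1. For necessity we use the following inequality (Tsybakov, 2009, chapter 2): if two laws have Kullback–Leibler divergence $D$, the two error probabilities of any test between them sum to at least $\frac12e^{-D}$.

Suppose that two priors give $\Phi\ge\eta$ and $\Phi\le-\eta$ respectively, with probability tending to one, where $\eta>0$ is fixed. A selection rule is a test between them. Averaging its regret over the two priors gives
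$$R\ge\frac\eta4e^{-D}-o(1). \tag{5.1}$$
If (2.5) fails, then $q\ge2$ and, along a subsequence, one of the following cases occurs.

*Case 1: $n^r/d^{r-1}$ is bounded for some integer $2\le r\le q$.* Then $d\to\infty$. We may assume $d$ finite, since $d=\infty$ falls under case 2. Lemmas 4.2 and 4.3 give laws with matching moments that satisfy (4.7). Apply Lemma 4.1 with $\varepsilon=\eta=|\Phi[\nu]|/2$ and $M=\lfloor d/C\rfloor$. The divergence is bounded, so (5.1) shows that $R\not\to0$.

*Case 2: $d\ge\kappa N$ for some $\kappa>0$.* A pure delay longer than the record may now need too many states. We use an all-pass filter whose delay is that long on a narrow band only.

Lemma 4.2 with $r=2$ gives $\omega_0$, $c$ and an admissible disc $x(\zeta)=x_1\zeta$ with $\Psi(\omega_0,c,x)\ne\varphi(\omega_0,c)$. Put $M=\lfloor\kappa N/(5n_u)\rfloor$ and
$$V(z)=z\,\frac{(z-w)(z-\bar w)}{(1-\bar wz)(1-wz)},\qquad w=\rho e^{i\omega_0},\quad 0<\rho<1.$$
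Write $V(e^{i\omega})=e^{i\theta(\omega)}$. The derivative $\theta'$ is even, and $\theta'(\omega_0)\ge(1+\rho)/(1-\rho)$. Fix $\rho$ so close to one that, for large $N$, we have $M\theta'\ge2N$ on a fixed neighbourhood of $\omega_0$.

Apply Lemma 4.3 with $\nu$ the point mass at $x$, with $\nu'$ the point mass at $0$, and with $\Omega$ inside that neighbourhood. This gives $G_0$ with $\Phi[\nu]=-\Phi(G_0)\ne0$.

Let $\chi$ be a smooth function on the circle, supported in $\Omega$, with $0\le\chi\le1$. Its Fourier sum $\chi_M$ of order $M$ satisfies $\chi_M-\chi=O(M^{-2})$ uniformly. Define
$$\Delta(e^{i\omega})=V(e^{i\omega})^M\big[x_1\chi_M(\omega)+\bar x_1\chi_M(-\omega)\big]. \tag{5.2}$$
This is a real, causal, stable rational function of order at most $4Mn_u$. By admissibility, $G_0+\Delta\in\mathcal G_d$ for large $N$.

Since $\theta'>0$, the phase $M\theta(\omega)$ becomes equidistributed modulo $2\pi$ on every subinterval of $\Omega$. Hence
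$$\Phi(G_0+\Delta)\to\frac1\pi\int_0^\pi\Psi\big(\omega,G_0(e^{i\omega}),\chi(\omega)x\big)\,d\omega .$$
Fix $\chi$ so close to $1_\Omega$ in $L^1$ that this limit has the sign of $\Phi[\nu]$. The systems $G_0$ and $G_0+\Delta$ then rank the models oppositely, with a fixed margin.

For $0\le j<N$, the function $(M\theta(\omega)-j\omega)/N$ has derivative at least one on $\pm\Omega$, and its higher derivatives are bounded uniformly in $j$ and $N$. Two integrations by parts show that the first $N$ impulse-response coefficients $\delta_j$ of $\Delta$ are $O(N^{-2})$. The divergence between the two laws of the data is therefore at most
$$\frac N{2\sigma^2}\sum_{j<N}\|\delta_j\|_F^2=O(N^{-2}).$$
Again (5.1) shows that $R\not\to0$. ●

**Remark 5.1** At a fixed noise level the theorem is a dichotomy. Either $q=1$ and the order is immaterial, or consistent selection is possible precisely when $d/N\to0$. The intermediate exponents appear when the record is long but noisy. ●

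## 6 THE LIMITING REGRET FOR SYSTEMS OF HIGH ORDER

We now find how much is lost when the order is far above the threshold. For $\|c\|<1$ put
$$\varphi^+(\omega,c)=\sup_x\Psi(\omega,c,x),\qquad \varphi^-(\omega,c)=\inf_x\Psi(\omega,c,x), \tag{6.1}$$
where $x$ ranges over all discs admissible at $c$. Poletsky (1991) showed that such an infimum is the largest plurisubharmonic minorant of the function concerned. We shall not need this fact.

The functions $\varphi^\pm$ are jointly continuous. Indeed, if $x$ is admissible at $c$, $0<t<1$ and $\|c'-c\|<t(1-\|c\|)$, then $(1-t)x$ is admissible at $c'$ by convexity. The two curves differ by at most $2t$, and $\varphi$ is uniformly continuous.

For $\|G\|_\infty<1$, let $\Phi^\pm(G)$ be the integrals (2.2) with integrands $\varphi^\pm$. Define
$$R_\infty=\sup_G\frac{\Phi^+(G)\,|\Phi^-(G)|}{\Phi^+(G)+|\Phi^-(G)|}. \tag{6.2}$$
The supremum is over $G\in\mathcal G_\infty$ with $\|G\|_\infty<1$ and $\Phi^-(G)<0<\Phi^+(G)$. If there is no such $G$, put $R_\infty=0$.

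**Theorem 6.1** Let A1–A3 hold, $n\to\infty$ and $d/\min(N,n^2)\to\infty$. Then $R\to R_\infty$.

**Proof:** *Upper bound.* For $G\in\mathcal G_\infty$ and $\rho<1$, put $G^\rho(z)=\rho G(\rho z)$. Compose $\rho G$ with an automorphism of the unit disc that sends $0$ to $\rho e^{i\omega}$. The Taylor polynomials of the composition converge uniformly, and eventually give discs admissible at $G^\rho(e^{i\omega})$. With $P_\rho$ the Poisson kernel, it follows that
$$\varphi^-\big(\omega,G^\rho(e^{i\omega})\big)\le\frac1{2\pi}\int_{-\pi}^{\pi}P_\rho(\omega-t)\,\varphi\big(\omega,\rho G(e^{it})\big)\,dt\le\varphi^+\big(\omega,G^\rho(e^{i\omega})\big).$$
Average over $\omega\in[0,\pi]$. As $\rho\to1$ the middle term tends to $\Phi(G)$, uniformly in $G$, since the kernel concentrates and $\varphi$ is uniformly continuous. Given $\varepsilon>0$, we can thus fix $\rho$ so that $-b\le\Phi(G)\le a$ for every $G$, where
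$$a=\max\{\Phi^+(G^\rho),0\}+\varepsilon,\qquad b=\max\{-\Phi^-(G^\rho),0\}+\varepsilon .$$
By (3.7) and the continuity of $\varphi^\pm$, substituting $\check G$ for $G$ gives uniformly consistent estimates $\hat a,\hat b\ge\varepsilon$. Choose the first model with probability $\hat b/(\hat a+\hat b)$. The regret is at most
$$\frac{ab}{a+b}+o(1)\le R_\infty+\varepsilon+o(1).$$

*Lower bound.* We may assume $R_\infty>0$. By continuity it suffices to consider a polynomial $G_0$ in (6.2). Put $a=\Phi^+(G_0)$ and $b=|\Phi^-(G_0)|$.

At each frequency choose nearly optimal discs for the supremum and the infimum in (6.1). They remain admissible and nearly optimal at nearby frequencies. By compactness, we obtain finitely many disjoint closed intervals, covering nearly all of $(0,\pi)$, with one pair of discs for each.

Replace each disc $x(\zeta)$ by $x(\upsilon\zeta)$, where $\upsilon$ is a uniformly random $k$th root of unity and $k$ exceeds the degrees of all the discs. This leaves $\Psi$ unchanged and makes all first moments zero. We obtain families $\nu,\nu'$ with equal first moments, for which $\Phi[\nu]\ge a-\varepsilon$ and $\Phi[\nu']\le-b+\varepsilon$.

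Apply Lemma 4.1 with $r=2$ and $M=\lfloor\min(d,N^2)/C\rfloor$. By the hypothesis on $d$, the divergence tends to zero. Any rule therefore chooses the first model with the same probability $p$ under both priors, up to $o(1)$. Its worst-case regret is at least
$$\max\{pa,(1-p)b\}-2\varepsilon-o(1)\ge\frac{ab}{a+b}-2\varepsilon-o(1).$$
This finishes the proof. ●

## 7 APPLICATION TO SOME INTENDED USES

Consider a scalar system. Let the models $\hat G_1\ne\hat G_2$ be stable and rational with norm less than one, and write $a_i=\hat G_i(e^{i\omega})$.

For control, let $K_1\ne K_2$ be the stable rational controllers designed from them, evaluated at $e^{i\omega}$. We assume $\|K_i\|_\infty<1$, so that both stabilize every system under consideration. The chordal distance and the pointwise stability margin (Vinnicombe, 1993) are given by
$$\kappa^2(g,a)=\frac{|g-a|^2}{(1+|g|^2)(1+|a|^2)},\qquad \beta^2(g,K)=\frac{|1+Kg|^2}{(1+|g|^2)(1+|K|^2)}.$$

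Table 2 gives the degrees. A common positive continuous frequency weight does not change them.

**TABLE 2** Degrees of some criteria

| | Intended use | $h_i(\omega,g)$ | $q$ |
|---|---|---|---|
| 1 | Simulation | $\lvert g-a_i\rvert^2$ | $1$ |
| 2 | Fit of a common holomorphic function $F$, such as a fixed closed loop | $\lvert F(g)-F(a_i)\rvert^2$ | $1$ |
| 3 | Robust control, logarithmic margin | $-\ln\beta(g,K_i)$ | $1$ |
| 4 | Logarithmic chordal fit | $-\ln(1-\kappa^2(g,a_i))$ | $1$ |
| 5 | Spectral fit, when the model gains differ | $(\lvert g\rvert^2-\lvert a_i\rvert^2)^2$ | $2$ |
| 6 | $L^p$ fit, $p=4,6,\dots$ | $\lvert g-a_i\rvert^p$ | $p-1$ |
| 7 | $L^p$ fit, $p>0$ not an even integer | $\lvert g-a_i\rvert^p$ | $\infty$ |
| 8 | Chordal fit | $\kappa^2(g,a_i)$ | $\infty$ |
| 9 | Quadratic control, input weight $\lambda\ge0$ | $(1+\lambda\lvert K_i\rvert^2)/\lvert1+K_ig\rvert^2$ | $\infty$ |

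In rows 1–4 the non-harmonic term is common to both models and cancels in $\varphi$. For row 4 one uses
$$1-\kappa^2(g,a)=\frac{|1+\bar ag|^2}{(1+|g|^2)(1+|a|^2)}.$$
Theorem 3.2 applies to rows 1, 3 and 4, also with a positive rational weight.

In row 5, $\varphi$ is a multiple of $|g|^2$ plus a term independent of $g$. In row 6 its leading part is $-p|g|^{p-2}\operatorname{Re}[\bar g(a_1-a_2)]$, which is not harmonic. In row 7, $\varphi$ fails to be real analytic at $g=a_1$ whenever $a_1\ne a_2$.

In row 8, when $a_1\ne a_2$, $\varphi$ is a constant plus a non-zero real affine function divided by $1+|g|^2$. Its Taylor series therefore has mixed terms of arbitrarily high order.

In row 9, put $c_i=1+\lambda|K_i|^2$. The coefficient of $g^j\bar g$ is $\pm(c_1\bar K_1K_1^j-c_2\bar K_2K_2^j)$. It vanishes for all large $j$ only if $K_1=K_2$.

As a numerical example, take row 9 with $\lambda=0$, $K_1=1/2$ and $K_2=0$. The question is then whether a proportional controller reduces the output variance caused by a unit white disturbance. Here $\varphi$ is subharmonic, so $\varphi^-=\varphi$, and $\varphi^+$ is the harmonic extension of its boundary values:
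$$\varphi^+(c)=\frac43\operatorname{Re}\frac{2-c}{2+c}-1 .$$
At the constant system $G=1/7$ we get $\Phi^+=7/45$ and $\Phi^-=-29/225$. Hence $R_\infty\ge203/2880>0.07$. Without an order bound, every rule loses more than seven per cent of the open-loop variance on some system, however long the check record.

## 8 CONCLUDING REMARKS

Within A1–A3 and B1, the question of whether cross-validation extends to other intended uses has a complete answer. It extends with no restriction on the system order exactly when the difference of the integrands is the real part of a holomorphic function. This class is larger than the mean squared residuals, and it contains a control criterion in which each model brings its own controller. For every other criterion, the necessary amount of data is fixed by one integer or is nearly proportional to the order. Criteria that look alike can fall at opposite ends, as rows 4 and 8 of Table 2 show.

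The results are worst-case statements about fixed candidates and a white-input experiment started from rest. They do not cover inputs designed for the comparison, closed-loop experiments, candidates whose complexity grows with $N$, or criteria that take a maximum over frequency. When $n^2\lesssim d\ll N$ fails to put us in the setting of Theorem 6.1, or more generally between the threshold (2.5) and that setting, we have shown that the regret does not vanish but have not found its limit.
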